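# A Short Proof of the Almost-Cross-Validation Theorem

Claude

*Autonomous unpublished manuscript*

The note [1] gives an oracle inequality for averaged $K$-fold cross-validation over a cube of $J$ penalty parameters. It treats bounded regression in which the fitted functions are Lipschitz in those parameters. This paper proves the inequality from first principles, using the bound $e^{-u}\le 1-u+u^2$ on $[-1,1]$, the volume of a cube, and Jensen's inequality. The resulting remainder has one logarithm where [1] has a product of two. It implies the inequality of [1] whenever the remainder printed there is positive. When that remainder is not positive, the printed inequality is false (see the Appendix).

The proof in [1] invokes Theorem 3.5 of Lecué and Mitchell [2], a general empirical-process result. Applying it takes Orlicz-norm estimates, two entropy bounds, two chaining functionals and a convex conjugate. Feng and Simon [3] extend the same result to obtain a version with unbounded noise, which is not treated here. A shorter standard route replaces the cube by a finite net and then uses Bernstein's inequality, a union bound and an integration of tails; see [4, 5] for finite families and [6, 7] for nets.

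The proof below needs no net, tail bound or quoted concentration theorem, although its ingredients are known. The decomposition in Step 1 is classical [4], and the moment bound in Step 2 is an instance of condition $(C_5)$ of Balázs, György and Szepesvári [6]. Step 3 borrows the device of shrinking the parameter set toward one of its points from Blum and Kalai's analysis of universal portfolios [8]. Related volume arguments appear in PAC-Bayesian analyses of empirical risk minimization [9]. The contribution here is to combine these into a direct proof.

Let $D$ consist of $n$ independent copies of $(x,y)$, where $x\sim\mu$ and

$$y=g^*(x)+\epsilon,\qquad E[\epsilon\mid x]=0,\qquad |\epsilon|\le\sigma .$$

Fix a partition of the observations into folds $D_1,\dots,D_K$ of size $n_V$, with complements $D_{-k}$ of size $n_T$. Write $\|f\|^2=\int f^2\,d\mu$, write $\|f\|_k^2$ for the average of $f^2$ over $D_k$, and write $\|f\|_\infty=\sup_x|f(x)|$.

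A training set $T$ and a parameter $\boldsymbol\lambda\in\Lambda$ produce a fit $\hat g_T(\cdot|\boldsymbol\lambda)\in\mathcal G$, for instance by penalized regression. The selected parameter and the averaged estimator are

$$\hat{\boldsymbol\lambda}\in\arg\min_{\boldsymbol\lambda\in\Lambda}\sum_{k=1}^K\|y-\hat g_{D_{-k}}(\cdot|\boldsymbol\lambda)\|_k^2,\qquad \hat g_{MCV}(\cdot|D)=\frac1K\sum_{k=1}^K\hat g_{D_{-k}}(\cdot|\hat{\boldsymbol\lambda}).$$

The fits and $\hat{\boldsymbol\lambda}$ are taken to be measurable. The risk of a fixed parameter, trained on a sample $D^{(n_T)}$ of size $n_T$, is

$$r(\boldsymbol\lambda)=E\left[\|g^*-\hat g_{D^{(n_T)}}(\cdot|\boldsymbol\lambda)\|^2\right].$$

This is the setting of [1], where i.i.d. sampling, centered noise and $\|g^*\|_\infty\le G$ are used implicitly. Below, any finite bound on $g^*$ is enough.

## 1 Theorem

Let $g^*$ be bounded, and let $\|g\|_\infty\le G$ for every $g\in\mathcal G$, where $G>0$. Take $\Lambda=[\lambda_{min},\lambda_{max}]^J$ and put

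$$\Delta=\lambda_{max}-\lambda_{min}>0,\qquad M=G+\|g^*\|_\infty+2\sigma .$$

Assume that there is a constant $C>0$ such that, almost surely,

$$\|\hat g_{D_{-k}}(\cdot|\boldsymbol\lambda_1)-\hat g_{D_{-k}}(\cdot|\boldsymbol\lambda_2)\|_\infty\le C\|\boldsymbol\lambda_1-\boldsymbol\lambda_2\|_2\qquad\text{for all }k\text{ and all }\boldsymbol\lambda_1,\boldsymbol\lambda_2\in\Lambda .$$

**(i)** For every $a>0$,

$$E\left[\|g^*-\hat g_{MCV}(\cdot|D)\|^2\right]\le(1+a)\min_{\boldsymbol\lambda\in\Lambda}r(\boldsymbol\lambda)+\frac{(1+a)^2}{a}\,\frac{2M^2J}{n_V}\,\log\left(1+\frac{4n_VC\Delta}{M}\right).\tag{1}$$

**(ii) (Theorem 2 of [1].)** Put

$$C_\Lambda=1+\log(128GC\Delta),\qquad B=C_\Lambda+\tfrac12\log n_V+4GC_\Lambda\log n_V .$$

If $B>0$, then for every $a>0$,

$$E\left[\|g^*-\hat g_{MCV}(\cdot|D)\|^2\right]\le(1+a)\min_{\boldsymbol\lambda\in\Lambda}r(\boldsymbol\lambda)+\frac{(1+a)^2}{a}\,\frac{cJ}{n_V}\,B .\tag{2}$$

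When $C_\Lambda\ge0$ and $n_Ve^{C_\Lambda}\ge2$, one can take $c=4M^2\log_2(2+2G^{-2})$. In the remaining cases, $c$ depends only on $G$, $M$ and $C_\Lambda$.

### Proof

Fix $a>0$ and set

$$\eta=\frac{a}{(1+a)M^2},\qquad b=\frac{4n_VC\Delta}{M}.$$

**1. Reduce to one fold**

For a fold $k$ and a parameter $\boldsymbol\lambda$, let $h=\hat g_{D_{-k}}(x|\boldsymbol\lambda)-g^*(x)$, so that $|h|+2|\epsilon|\le M$. The excess loss at $(x,y)$ is

$$Q=\big(y-\hat g_{D_{-k}}(x|\boldsymbol\lambda)\big)^2-\epsilon^2=h(h-2\epsilon).$$

Given $D_{-k}$, its mean at a validation point is $R_k(\boldsymbol\lambda)=\|g^*-\hat g_{D_{-k}}(\cdot|\boldsymbol\lambda)\|^2$. Let $\hat R_k(\boldsymbol\lambda)$ be its average over $D_k$, and define

$$W_k(\boldsymbol\lambda)=\frac{R_k(\boldsymbol\lambda)}{1+a}-\hat R_k(\boldsymbol\lambda).$$

The squared norm is convex, and $\hat{\boldsymbol\lambda}$ minimizes $\sum_k\hat R_k$. So for every fixed $\boldsymbol\lambda\in\Lambda$,

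$$\|g^*-\hat g_{MCV}(\cdot|D)\|^2\le\frac1K\sum_{k=1}^K R_k(\hat{\boldsymbol\lambda})\le\frac{1+a}{K}\sum_{k=1}^K\left(\hat R_k(\boldsymbol\lambda)+W_k(\hat{\boldsymbol\lambda})\right).$$

Since $E\hat R_k(\boldsymbol\lambda)=r(\boldsymbol\lambda)$, inequality (1) follows once we show that, for each $k$,

$$\eta n_V\,E\,W_k(\hat{\boldsymbol\lambda})\le2J\log(1+b).\tag{3}$$

**2. Bound an exponential moment at a fixed parameter**

We have $|Q|\le M|h|\le M^2$, and hence $|\eta Q|\le1$. Use $e^{-u}\le1-u+u^2$ on $[-1,1]$, together with $1-\eta M^2=1/(1+a)$:

$$E\left[e^{-\eta Q}\mid D_{-k}\right]\le1-\eta R_k(\boldsymbol\lambda)+\eta^2M^2R_k(\boldsymbol\lambda)=1-\frac{\eta R_k(\boldsymbol\lambda)}{1+a}\le\exp\left(-\frac{\eta R_k(\boldsymbol\lambda)}{1+a}\right).$$

The $n_V$ points of $D_k$ are independent given $D_{-k}$. Multiplying their bounds and then averaging over $D_{-k}$ gives

$$E\,e^{\eta n_VW_k(\boldsymbol\lambda)}\le1\qquad\text{for every fixed }\boldsymbol\lambda\in\Lambda.\tag{4}$$

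**3. Integrate over the cube**

At two parameters $\boldsymbol\lambda_1,\boldsymbol\lambda_2$, the excess losses differ by

$$|Q_1-Q_2|=|h_1-h_2|\,|h_1+h_2-2\epsilon|\le2MC\|\boldsymbol\lambda_1-\boldsymbol\lambda_2\|_2 .$$

Both $R_k$ and $\hat R_k$ inherit this bound. Therefore $F=\eta n_VW_k$ is Lipschitz with constant $4\eta n_VMC\le b/\Delta$.

Let $\delta=1/(1+b)$. The cube $(1-\delta)\hat{\boldsymbol\lambda}+\delta\Lambda$ lies in $\Lambda$, contains $\hat{\boldsymbol\lambda}$ and has side $\delta\Delta$. Its diameter is at most $J\delta\Delta$, so $F\ge F(\hat{\boldsymbol\lambda})-Jb\delta$ on it. Hence

$$(\delta\Delta)^J\,e^{F(\hat{\boldsymbol\lambda})-Jb\delta}\le\int_\Lambda e^{F(\boldsymbol\lambda)}\,d\boldsymbol\lambda .$$

The right side does not involve $\hat{\boldsymbol\lambda}$, and by (4) its expectation is at most $\Delta^J$. Jensen's inequality now gives

$$E\,F(\hat{\boldsymbol\lambda})\le\log E\,e^{F(\hat{\boldsymbol\lambda})}\le J\log(1+b)+\frac{Jb}{1+b}\le2J\log(1+b).$$

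This is (3), so part (i) is proved.

**4. Rewrite the remainder in the form of [1]**

Part (ii) only requires $2M^2\log(1+b)\le cB$. Put $z=n_Ve^{C_\Lambda}=128e\,n_VGC\Delta$. Since $M\ge G$, we have $b\le z/G^2$.

If $C_\Lambda\ge0$ and $z\ge2$, then $\log2\le\log z\le2B$. The stated value of $c$ follows from

$$\log(1+b)\le\log z+\log(1+G^{-2})\le2B\,\log_2(2+2G^{-2}).$$

In general, write $B=C_\Lambda+\beta\log n_V$ with $\beta=\frac12+4GC_\Lambda$. If $\beta\le0$, then $C_\Lambda<0$ and so $B<0$. Thus $B>0$ forces $\beta>0$. For fixed $G$ and $C_\Lambda$, the ratio $\log(1+z/G^2)/B$ then tends to $1/\beta$ as $n_V\to\infty$. It is therefore bounded over the positive integers $n_V$ for which $B>0$. Take $c$ to be $2M^2$ times its supremum. $\blacksquare$

## 2 Corollary for a cube that grows with $n$

Keep the assumptions of the Theorem, with $\Lambda=[n_T^{-t_{min}},n_T^{t_{max}}]^J$ and Lipschitz constant $Cn_T^\kappa$, where $t_{max},\kappa\ge0$. For every $a>0$,

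$$E\left[\|g^*-\hat g_{MCV}(\cdot|D)\|^2\right]\le(1+a)\min_{\boldsymbol\lambda\in\Lambda}r(\boldsymbol\lambda)+\frac{(1+a)^2}{a}\,\frac{2M^2J}{n_V}\left((t_{max}+\kappa)\log n_T+\log n_V+\log\Big(1+\frac{4C}{M}\Big)\right).$$

The terms $\log n_T$ and $\log n_V$ are added here, whereas Lemma 2 of [1] multiplies them.

### Proof

Apply (1) with $Cn_T^\kappa$ in place of $C$. Since $\Delta\le n_T^{t_{max}}$, the argument of the logarithm is at most $n_V\,n_T^{t_{max}+\kappa}(1+4C/M)$. $\blacksquare$

## 3 Appendix

The note [1] does not state the condition $B>0$, nor does it say what $c$ may depend on. The lemma below shows that the condition and the dependence on the noise level are both necessary. It is not used above.

### 3.1 Lemma: The Sign of $B$ and the Role of the Noise

For any $G,C,\Delta,n_V$ with $B\le0$, there is a problem satisfying the assumptions of the Theorem for which (2) fails for every $c>0$. Also, when $B>0$, inequality (2) cannot hold in general with a constant depending only on $G$, $C$ and $\Delta$.

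### Proof

Take $J=1$ and $g^*=0$, and let $\epsilon=\pm\sigma$ with equal probability, where $\sigma>0$. Let the fit ignore its training data and return the constant function $\min\{C(\lambda-\lambda_{min}),G\}$. The assumptions hold, and $r(\lambda_{min})=0$.

Put $\theta=\min\{C\Delta,G\}$. Cross-validation returns the point of $[0,\theta]$ nearest to the sample mean $\bar y$. The law of $\bar y$ is symmetric and $P(\bar y=0)\le1/2$, so $\bar y\ge\sigma/n$ with probability at least $1/4$. Therefore

$$E\left[\|g^*-\hat g_{MCV}(\cdot|D)\|^2\right]\ge\tfrac14\min\{\sigma/n,\theta\}^2>0 .$$

This contradicts (2) when $B\le0$.

For the second claim, fix $G,C,\Delta$ with $C_\Lambda>0$, fix $K$ and $a$, and take $\sigma=n\theta$. As $n\to\infty$, the risk stays at least $\theta^2/4$ while $B/n_V\to0$. $\blacksquare$
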